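# Sub-Gaussian Mean Estimation over ℝ: The Exact Price of an Unknown Number of Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, McKelvie, Song and Valiant (2025) showed that a mean estimator knowing neither the variance $\sigma^2$ nor the fraction $\eta$ of corrupted samples can have error $\sigma\big((\sqrt2+o(1))\sqrt{\log(1/\delta)/n}+222\sqrt\eta\big)$ with probability $1-\delta$, provided $\eta\le\log(1/\delta)/(24n)$. We determine the best dependence on $\eta$ that is consistent with the optimal constant $\sqrt2$ on clean data. Write $L=\log(2/\delta)$. Our results concern strong contamination and the worst case over finite-variance distributions, and asymptotic statements refer to $\delta\to0$ and $L/n\to0$.

(A) We define a curve $v$ by a low-dimensional variational problem, and give a single estimator whose error under $k$ corruptions is at most $\sigma\sqrt{Lv(k/L)/(n-Lv(k/L))}$ with probability $1-\delta$, whenever the denominator is positive.

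(B) Asymptotically, no estimator with the constant $\sqrt2$ on clean data improves on $v$ at any corruption level.

(C) The curve $v(s)$ is finite exactly for $s<0.3733\ldots$, so this constant replaces $1/24$. In the original range of $\eta$, the coefficient $222$ can be replaced by $0.222$, and cannot be replaced by $0.19$.

We also (D) characterize all asymptotically attainable trade-offs between the errors at different corruption levels.

## 1. Introduction

Given $n$ samples from a distribution with finite variance $\sigma^2$, the smallest error with which the mean can be estimated at confidence $1-\delta$ is $(\sqrt2+o(1))\sigma\sqrt{\log(1/\delta)/n}$, as $\delta\to0$ and $\log(1/\delta)/n\to0$. Catoni (2012) attained this bound with known variance, and Lee & Valiant (2022) attained it with unknown variance. The Lee–Valiant estimator was later shown to tolerate outliers, without being told how many there are.

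**Fact 1.1** (Lee et al. 2025, Theorem 2.2). *Let $\delta$ and $\log(1/\delta)/n$ be sufficiently small, and let $\eta\le\frac1{24n}\log\frac1\delta$. Suppose an adversary replaces $\lceil\eta n\rceil$ of $n$ i.i.d. samples from a distribution with mean $\mu$ and variance $\sigma^2$. With probability at least $1-\delta$, the Lee–Valiant estimator satisfies*
$$|\hat\mu-\mu|\le\sigma\left((\sqrt2+o(1))\sqrt{\frac{\log\frac1\delta}{n}}+222\sqrt\eta\right).$$

The first term is tight, but at the largest permitted $\eta$ the second term is about 32 times the first. The authors expected that $222$ could be reduced. It was also not known how far the range of $\eta$ could be extended, or whether protection at one corruption level has to be paid for at another. This leads to the question we study:

*Among estimators that are optimal on clean data, what is the smallest error at each corruption level, and can one estimator attain all of these errors?*

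We answer it with Estimator 1. Throughout, $L=\log\frac2\delta$ and logarithms are natural.

---

**Estimator 1** Intersection of reweighted balls

Inputs: samples $x_1,\dots,x_n$; confidence parameter $\delta$; a profile $V$, by default the curve $v$ of Definition 2.2.

1. Let $\mathcal W=\{a\in(0,\infty)^n:\sum_ia_i\le n,\ \sum_i\log a_i\ge-L\}$. For each center $m\in\mathbb R$ and integer $0\le k\le n$, put
$$W_k(m)=\min_{a\in\mathcal W,\ |I|\le k}\ \frac1n\sum_{i\notin I}a_i(x_i-m)^2 .$$
2. Put $c_k=1-LV(k/L)/n$ and $R(m)=\min_{k:\,c_k>0}\sqrt{W_k(m)/c_k}$.
3. Output the midpoint $\hat\mu$ of the interval $\bigcap_{m\in\mathbb R}[m-R(m),\,m+R(m)]$.

---

Step 1 computes a lower confidence bound for the second moment about $m$, after discarding $k$ points. Step 2 converts it into a radius. It is not evident that the intersection in Step 3 is nonempty. We will see that the condition on $V$ which ensures this is also necessary for *any* estimator to attain $V$ asymptotically.

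For finite-variance distributions and strong contamination, we prove the following.

**(A)** Estimator 1 has a finite-sample error bound given by $v$, at all corruption levels $k$ with $Lv(k/L)<n$.

**(B)** As $\delta\to0$ and $L/n\to0$, the curve $v$ is a lower bound for every estimator that is optimal on clean data. This class therefore has a uniformly best member.

**(C)** In the same limit, the constant $1/24$ in Fact 1.1 improves to the exact threshold $0.3733\ldots$, and on the original range the coefficient $222$ improves to $0.222$.

**(D)** In the same limit, one family of inequalities characterizes all attainable error profiles, including those that give up clean accuracy for robustness.

These results improve the guarantee of Fact 1.1 by changing the estimator. We do not claim a linear-time implementation, and we do not address the results of Lee et al. (2025) on low moments, neighborhood optimality or asymptotic normality.

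## 2. Our Results at a Glance

### 2.1. The optimal error curve

**Definition 2.1** (Contamination and risk). A *$k$-corrupted sample* from $D$ is obtained by drawing $n$ i.i.d. points from $D$ and letting a possibly randomized adversary, who sees them, replace at most $k$.

An estimator may depend on $n$ and $\delta$ and may be randomized. For $s\ge0$, its $\operatorname{risk}(s)\in[0,\infty]$ is the infimum of those $C$ for which
$$\mathbb P\left(|\hat\mu-\mu|>\sigma\sqrt{CL/n}\right)\le\delta$$
holds for every $D$ with finite variance and every $\lfloor sL\rfloor$-corrupted sample from $D$. Here $\mu$ and $\sigma^2$ are the mean and variance of $D$.

Limits are taken along an arbitrary *high-confidence sequence*, meaning a sequence of pairs $(n,\delta)$ with $\delta\to0$ and $L/n\to0$. An estimator is *sharp* if $\limsup\operatorname{risk}(0)\le2$.

For $\lambda\in(0,1)$ write $\bar\lambda=1-\lambda$. For $a,b>0$ let
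$$\phi(a)=a-1-\log a,\qquad\Delta_\lambda(a,b)=\frac{(b-a)^2}{a/\lambda+b/\bar\lambda}.$$

**Definition 2.2** (The curve $v$). A pair of reals $(A,B)$ is a *$\lambda$-certificate* if
$$\Delta_\lambda(a,b)\le A\phi(a)+B\phi(b)\quad\text{for all }a,b>0.\tag{1}$$
This forces $A>\lambda$ and $B>\bar\lambda$ (Lemma 4.1). For $u,s\ge0$ define
$$J_\lambda(A,B)=A\log\frac A{A-\lambda}+B\log\frac B{B-\bar\lambda},$$
$$\Phi_u(\lambda)=\inf_{\lambda\text{-certificates }(A,B)}\big[A+B+uJ_\lambda(A,B)\big],\qquad v(s)=2+\sup_{0<\lambda<1}\frac{\Phi_s(\lambda)-2}{\lambda}.$$

Thus $\Phi_u(\lambda)$ is the value of a convex program in two variables. Our main results are the following two theorems.

**Theorem 2.3.** *Let $\delta\in(0,1)$ and $n>2L$. Then Estimator 1 with $V=v$ is well defined. For every distribution $D$ with mean $\mu$ and finite variance $\sigma^2$, and every integer $0\le k\le n$ with $Lv(k/L)<n$, its output on a $k$-corrupted sample from $D$ satisfies, with probability at least $1-\delta$,*
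$$|\hat\mu-\mu|\le\sigma\sqrt{\frac{L\,v(k/L)}{n-L\,v(k/L)}}.$$

**Theorem 2.4.** *Along any high-confidence sequence, every sharp estimator satisfies $\liminf\operatorname{risk}(s)\ge v(s)$ for every $s\ge0$.*

Estimator 1 is given neither $\sigma$ nor $k$. Since $v(0)=2$ and $v$ is nondecreasing, it is sharp and its $\operatorname{risk}(s)$ converges to $v(s)$ for every $s$. A sharp estimator designed for one particular $s$ cannot do better asymptotically, even at that $s$.

### 2.2. Explicit constants

Let $s_*=0.3733\ldots$ be the root in $(0,1)$ of $s(1+\log(2/s))=1$.

**Theorem 2.5.** *The curve $v$ is nondecreasing and $v(0)=2$. Moreover:*

1. *$v(s)<\infty$ if and only if $s<s_*$.*
2. *$v(s)\ge2+4s\log2$ for all $s\ge0$.*
3. *$v(s)\le2+\frac{25}8s$ for $0\le s\le0.0417$.*
4. *$v(s)=2+(4\log2+o(1))s$ as $s\to0$.*

**Corollary 2.6.** *With Estimator 1 in place of the Lee–Valiant estimator, Fact 1.1 holds with $0.222$ in place of $222$. No estimator satisfies it with $0.19$ in place of $222$.*

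By item 4, the extra error caused by $\eta n\ll L$ outliers is asymptotic to $(\sqrt2\log2)\,\sigma\eta\sqrt{n/L}$ when we first take the high-confidence limit and then let $\eta n/L\to0$. This is of smaller order than $\sigma\sqrt\eta$. There is no conflict with the usual $\Omega(\sigma\sqrt\eta)$ lower bound, because the sub-Gaussian term already exceeds that bound in this range.

### 2.3. All attainable guarantees

**Definition 2.7.** A *profile* is a nondecreasing function $V:[0,\infty)\to(0,\infty]$ with $V(0)<\infty$. It is *compatible* if
$$\Phi_{s+t}(\lambda)\le\lambda V(s)+\bar\lambda V(t)\quad\text{for all }s,t\ge0,\ \lambda\in(0,1).\tag{2}$$

**Theorem 2.8.** *Fix a high-confidence sequence and a profile $V$. There is an estimator with $\limsup\operatorname{risk}(s)\le V(s)$ for all $s\ge0$ if and only if $V$ is compatible. In that case Estimator 1 with profile $V$ is such an estimator.*

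We will show that $v$ is compatible. Every larger profile is then compatible too. In particular, Estimator 1 can be run with the explicit profile equal to $2+\frac{25}8s$ on $[0,0.0417]$ and to $\infty$ elsewhere, and this suffices for Corollary 2.6.

For $s>0$, let $b_s>1$ solve $s\phi(b_s)=1$, and put $\beta(s)=sb_s$.

**Corollary 2.9.** *Fix a high-confidence sequence, $C\ge2$ and $s>0$. There is an estimator with $\limsup\operatorname{risk}(0)\le C$ and $\limsup\operatorname{risk}(s)<\infty$ if and only if $\beta(s)<C$.*

## 3. Related Work

**Sharp constants on clean data.** With known variance, Catoni (2012) obtained the bound $\sigma\sqrt{2L/(n-2L)}$. The case $k=0$ of Theorem 2.3 gives the same bound with unknown variance. Lee & Valiant (2022) had reached it up to a factor $1+o(1)$. Rubtsov (2026) gives computer-certified finite-sample constants for another estimator with unknown variance. For example, at $n=5000$ and $\delta=0.001$ his multiplier of $\sigma\sqrt{2\log(1/\delta)/n}$ is $1.1478$, while Theorem 2.3 gives $1.051$.

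Van Parys & Zwart (2026) use convex duality to find exact error exponents under a known moment bound. Degenne & Mathieu (2024) derive two-point lower bounds, using the minimal Hellinger distance for given means and variances found by Nishiyama (2020). These results concern uncorrupted data. Pairing a two-point lower bound with a matching estimator goes back at least to Donoho & Liu (1991).

**Robust mean estimation.** The optimal order of the error is attained by trimmed means (Lugosi & Mendelson, 2021; Oliveira et al., 2025). Minsker & Ndaoud (2021) adapt to an unknown number of outliers up to constant factors. Bhatt et al. (2022) analyze Catoni-type estimators under contamination with a known moment bound. The closest result to ours is that of Lee et al. (2025). Besides Fact 1.1, they prove a variant for $\eta\le\frac1{9n}\log\frac1\delta$ with coefficient $135$ and the larger failure probability $\delta e^{9\eta n}$. We know of no earlier determination of the optimal curve or of the threshold $s_*$.

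**Tools.** The set $\mathcal W$ comes from empirical likelihood (Owen, 1988). Its coverage, with no logarithmic correction, follows from the recent proof of the Wang–Zhao conjecture by Ming et al. (2026). Confidence sets combining Kullback–Leibler and total variation neighborhoods are studied by Chan et al. (2024). Adaptation by intersecting intervals is in the spirit of Lepski (1991), and was used for mean estimation by Devroye et al. (2016).

## 4. Outlier Robustness

We show that Estimator 1 attains every compatible profile. Let $H_\lambda(a,b)=(\lambda/a+\bar\lambda/b)^{-1}$. Direct calculation gives
$$\Delta_\lambda(a,b)=\lambda a+\bar\lambda b-H_\lambda(a,b).\tag{3}$$

**Lemma 4.1.** *Fix $\lambda\in(0,1)$.*

1. *The $\lambda$-certificates form a convex set that contains $(1,1)$ and is closed under increasing either coordinate.*
2. *Every $\lambda$-certificate has $A>\lambda$, $B>\bar\lambda$ and $1/A+1/B\le1/(2\lambda\bar\lambda)$.*
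3. *For $A>\lambda$ and $B>\bar\lambda$,*
$$J_\lambda(A,B)=\max_{a,b>0}\big[\lambda a+\bar\lambda b-A\phi(a)-B\phi(b)\big]>0.\tag{4}$$
*The maximum is attained at $Z_1=A/(A-\lambda)$, $Z_2=B/(B-\bar\lambda)$. The function $J_\lambda$ is convex, with gradient $(-\phi(Z_1),-\phi(Z_2))$.*
4. *$\Phi_u(\lambda)=\Phi_u(\bar\lambda)$, and $\Phi_u(\lambda)$ is concave and nondecreasing in $u$. Also $\Phi_0(\lambda)\le2$ and $\Phi_u(\lambda)\le4+2u$.*

*Proof.* Condition (1) is linear in $(A,B)$, and $\phi\ge0$. By Cauchy–Schwarz,
$$\Delta_\lambda(a,b)\le(\sqrt b-\sqrt a)^2=\phi(a)+\phi(b)-2\phi(\sqrt{ab}).$$
This proves item 1.

By (3), $\Delta_\lambda(a,1)-\lambda\phi(a)\to\infty$ as $a\to\infty$. Hence $A>\lambda$, and similarly $B>\bar\lambda$. Substituting $a=1-\epsilon/A$ and $b=1+\epsilon/B$ in (1), and comparing the terms of order $\epsilon^2$, gives the rest of item 2.

Item 3 follows by differentiation; $J_\lambda$ is convex as a maximum of affine functions. For item 4, exchange the two coordinates to get the symmetry, and note that $\Phi_u$ is an infimum of increasing affine functions of $u$. The two bounds come from the certificates $(1,1)$ and $(2,2)$, since $-\log(1-y)\le2y\log2$ on $[0,\frac12]$ gives $J_\lambda(2,2)\le2\log2$. ∎

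### 4.1. The intervals intersect

**Lemma 4.2.** *Let $V$ be compatible and $LV(0)<n$. For every input $x\in\mathbb R^n$, the intersection in Step 3 is a nonempty compact interval.*

*Proof.* Compact intervals that meet pairwise have a common point. So it suffices to show $|m-m'|\le R(m)+R(m')$.

Let $(j,a,I)$ attain the minima defining $R(m)$, and let $(k,b,I')$ attain those defining $R(m')$. Such choices exist because $\mathcal W$ is compact. Put $K=I\cup I'$, and let $(A,B)$ be a $\lambda$-certificate. Since $A>\lambda$ and $a\in\mathcal W$,
$$\sum_i[\lambda a_i-A\phi(a_i)]=An-(A-\lambda)\sum_ia_i+A\sum_i\log a_i\ge\lambda n-AL.$$
The same bound holds with $(\bar\lambda,B,b)$ in place of $(\lambda,A,a)$.

The quantity $\lambda a_i+\bar\lambda b_i-A\phi(a_i)-B\phi(b_i)$ is at most $H_\lambda(a_i,b_i)$ by (1) and (3). It is also at most $J_\lambda(A,B)$ by (4). Use the first bound for $i\notin K$ and the second for $i\in K$, and optimize over the certificate. Together with (2), this gives
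$$\sum_{i\notin K}H_\lambda(a_i,b_i)\ge n-L\,\Phi_{(j+k)/L}(\lambda)\ge n(\lambda c_j+\bar\lambda c_k).$$

By Cauchy–Schwarz,
$$(m-m')^2H_\lambda(a_i,b_i)\le\frac{a_i(x_i-m)^2}\lambda+\frac{b_i(x_i-m')^2}{\bar\lambda}.$$
Summing over $i\notin K$, we obtain for any $r>R(m)$ and $r'>R(m')$ that
$$(m-m')^2(\lambda c_j+\bar\lambda c_k)\le\frac{c_jr^2}\lambda+\frac{c_kr'^2}{\bar\lambda}.$$
At $\lambda=r/(r+r')$ the right side equals $(r+r')^2(\lambda c_j+\bar\lambda c_k)$. Hence $|m-m'|\le r+r'$, which proves the claim. ∎

The radius $R(m)$ is jointly continuous in $x$ and $m$. The intersection may therefore be taken over rational $m$, and $\hat\mu$ is measurable.

### 4.2. Two of the intervals locate the mean

**Fact 4.3** (Ming et al. 2026, Theorem 3.3). *If $Y_1,\dots,Y_n$ are independent and nonnegative with means at most $1$, then for every $y>0$,*
$$\mathbb P\Big(\max_{0\le t\le1}\prod_i(1-t+tY_i)\ge y\Big)\le1/y.$$

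We use it through the standard duality for empirical likelihood (see their Theorem 4.8), whose short proof we include.

**Lemma 4.4.** *Let $Y_1,\dots,Y_n$ be i.i.d. and nonnegative with mean in $(0,\infty)$. With probability at least $1-\delta/2$, some $a\in\mathcal W$ satisfies $\frac1n\sum_ia_iY_i\le\mathbb EY_1$.*

*Proof.* Normalize so that $\mathbb EY_1=1$, and let $t$ maximize the product in Fact 4.3. The maximum is at least $1$, so all factors are positive. Put $a_i=(1-t+tY_i)^{-1}$.

The logarithmic derivative of the product at $t$ is $g=\sum_ia_i(Y_i-1)$. Optimality gives $tg\ge0$ and $(1-t)g\le0$. Therefore $\sum_ia_i=n-tg\le n$ and $\sum_ia_iY_i=n+(1-t)g\le n$. By Fact 4.3, $\sum_i\log a_i\ge-L$ with probability at least $1-e^{-L}=1-\delta/2$. ∎

**Proposition 4.5.** *Let $V$ be compatible, and let $0\le k\le n$ be an integer with $LV(k/L)<n$. On a $k$-corrupted sample from a distribution with mean $\mu$ and finite variance $\sigma^2$, Estimator 1 with profile $V$ satisfies, with probability at least $1-\delta$,*
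$$|\hat\mu-\mu|\le\sigma\rho,\qquad\text{where }\rho=\sqrt{\frac{LV(k/L)}{n-LV(k/L)}}.$$

*Proof.* If $\sigma=0$, then $R(\mu)=0$ and $\hat\mu=\mu$. Otherwise take $m=\mu-\sigma/\rho$, and apply Lemma 4.4 to $Y_i=(X_i-m)^2$, where the $X_i$ are the clean samples. Choose $I$ in Step 1 to be the set of corrupted indices. With probability at least $1-\delta/2$,
$$W_k(m)\le\mathbb E(X_1-m)^2=\sigma^2(1+\rho^2)/\rho^2.$$
Since $1/c_k=1+\rho^2$, on this event
$$\hat\mu\le m+R(m)\le\mu-\frac\sigma\rho+\frac{\sigma(1+\rho^2)}\rho=\mu+\sigma\rho.$$
The center $\mu+\sigma/\rho$ gives the matching lower bound, and a union bound finishes the proof. ∎

## 5. Matching Lower Bounds

A simple example indicates why there is a threshold. An estimator that tolerates $sL$ outliers should output $0$ on a sample of $sL$ ones and $n-sL$ zeros, because the point mass at $0$ has variance zero. But a Bernoulli distribution with mean slightly above $2L/n$ produces such a sample with probability about $e^{-Ls\phi(2/s)}$, and for that distribution the answer $0$ violates sharpness. The equation $s\phi(2/s)=1$ is the one defining $s_*$.

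To get the whole curve we need distributions with more atoms, which we obtain by duality.

### 5.1. The dual problem

Fix $\lambda$ and $u\ge0$. A *configuration* consists of finitely many triples $(w_j,a_j,b_j)$ of positive numbers, possibly none, together with two positive numbers $a',b'$. Its *value* is
$$\sum_jw_j\Delta_\lambda(a_j,b_j)+u(\lambda a'+\bar\lambda b'),$$
and its two *costs* are
$$e_1=\sum_jw_j\phi(a_j)+u\phi(a'),\qquad e_2=\sum_jw_j\phi(b_j)+u\phi(b').$$

**Lemma 5.1.** *$\Phi_u(\lambda)$ is the supremum of the values of configurations whose costs are both at most $1$. The infimum defining $\Phi_u(\lambda)$ is attained.*

*Proof.* Let $g(e_1,e_2)$ be the supremum of the value when the costs are at most $e_1,e_2\ge0$. By (1) and (4), every certificate gives
$$g(e_1,e_2)\le Ae_1+Be_2+uJ_\lambda(A,B).$$
So $g$ is finite and $g(1,1)\le\Phi_u(\lambda)$.

Two configurations can be mixed by listing all their triples with rescaled weights $w_j$, and averaging their pairs $(a',b')$. The value is averaged, and the costs are at most averaged because $\phi$ is convex. Hence $g$ is concave.

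Let $(A,B)$ be a supergradient of $g$ at $(1,1)$. Every configuration satisfies
$$\text{value}-Ae_1-Be_2\le g(1,1)-A-B.$$
Taking a single triple and letting its weight tend to infinity shows that $(A,B)$ is a certificate. Taking no triples and maximizing over $(a',b')$ by (4) gives $A+B+uJ_\lambda(A,B)\le g(1,1)$. This proves both claims. ∎

### 5.2. From configurations to hard instances

**Proposition 5.2.** *Let $s,t\ge0$ and $C_1,C_2<\infty$. Suppose an estimator has $\operatorname{risk}(s)<C_1$ and $\operatorname{risk}(t)<C_2$ at every term of a high-confidence sequence. Then $\Phi_{s+t}(\lambda)\le\lambda C_1+\bar\lambda C_2$ for all $\lambda\in(0,1)$.*

*Proof.* Put $u=s+t$, and suppose the conclusion fails for some $\lambda$. By Lemma 5.1, we can fix a configuration with costs at most $1$ and a number $\theta\in(0,1)$ such that
$$G:=\theta\cdot\text{value}>\lambda C_1+\bar\lambda C_2.$$

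*The distributions.* Write $\ell=L/n$ and $y_j=(b_j-a_j)/(a_j/\lambda+b_j/\bar\lambda)$. For small $\ell$, define two distributions as follows.

- $P$ has mass $\theta\ell w_ja_j$ at each $y_j$, mass $\theta\ell ua'$ at $-\lambda$, and its remaining mass at $0$.
- $Q$ has mass $\theta\ell w_jb_j$ at each $y_j$, mass $\theta\ell ub'$ at $\bar\lambda$, and its remaining mass at $0$.

Substitution gives
$$\mu_Q-\mu_P=\ell G=\frac{\mathbb E_PX^2}\lambda+\frac{\mathbb E_QX^2}{\bar\lambda}.$$
By Cauchy–Schwarz,
$$\sigma_P\sqrt{C_1\ell}+\sigma_Q\sqrt{C_2\ell}\le\sqrt{\ell(\lambda C_1+\bar\lambda C_2)}\,\sqrt{\ell G}<\mu_Q-\mu_P.$$
Thus the intervals $[\mu_P\pm\sigma_P\sqrt{C_1\ell}]$ and $[\mu_Q\pm\sigma_Q\sqrt{C_2\ell}]$ are disjoint.

*The adversaries.* Label each draw by the component that produced it. If locations coincide, the adversary samples the labels from their conditional law given the data. Set
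$$n_j=\lfloor\theta w_jL\rfloor,\qquad r_1=\lfloor\theta sL\rfloor,\qquad r_2=\lfloor\theta tL\rfloor.$$
Let $E_P$ be the event, under $P$, that exactly $n_j$ draws come from the $j$-th component for each $j$, and exactly $r_1+r_2$ come from the component at $-\lambda$. Define $E_Q$ likewise under $Q$, using the component at $\bar\lambda$.

On $E_P$, the adversary moves $r_1$ uniformly chosen draws from the component at $-\lambda$ to $\bar\lambda$. On $E_Q$, it moves $r_2$ uniformly chosen draws from the component at $\bar\lambda$ to $-\lambda$. Otherwise it does nothing. These adversaries respect the budgets $\lfloor sL\rfloor$ and $\lfloor tL\rfloor$.

Conditionally on either event, the corrupted sample is a uniformly random ordering of the same multiset. It has $n_j$ copies of each $y_j$, $r_2$ copies of $-\lambda$, $r_1$ copies of $\bar\lambda$, and zeros. So the estimator has the same conditional law in the two cases, and it misses one of the two intervals with conditional probability at least $1/2$.

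*The probabilities.* The prescribed counts and their expectations are $O(L)$. The multinomial formula therefore shows that $\mathbb P(E_P)$ equals the corresponding product of Poisson probabilities, times $e^{O(L^2/n)}=e^{o(L)}$. By Stirling's formula, for fixed $w,a>0$ a Poisson variable with mean $waL$ takes a given integer value $wL+O(1)$ with probability $e^{-Lw\phi(a)+O(\log L)}$. Hence
$$\mathbb P(E_P)=e^{-\theta Le_1+o(L)},\qquad\mathbb P(E_Q)=e^{-\theta Le_2+o(L)}.$$
Since $\theta<1$ and $e_1,e_2\le1$, both eventually exceed $4e^{-L}=2\delta$. One of the two failure probabilities then exceeds $\delta$, a contradiction. ∎

*Proof of Theorem 2.4.* Suppose $\liminf\operatorname{risk}(s)<C_1<\infty$. Apply Proposition 5.2 along a subsequence, with $t=0$ and $C_2=2+\epsilon$, and let $\epsilon\to0$. This gives $\Phi_s(\lambda)\le\lambda C_1+2\bar\lambda$ for all $\lambda$, which says that $C_1\ge v(s)$. ∎

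*Proof of Theorem 2.8.* Necessity follows from Proposition 5.2 with $C_1=V(s)+\epsilon$ and $C_2=V(t)+\epsilon$. For sufficiency, let $V(s)<\infty$. By Proposition 4.5 and monotonicity of $V$, eventually $\operatorname{risk}(s)\le V(s)/(1-LV(s)/n)$, and this tends to $V(s)$. ∎

## 6. One Estimator for All Corruption Levels

By its definition, $v$ satisfies (2) when $t=0$. It remains to show that two *positive* corruption levels never conflict. The key is a bound on the slope of $u\mapsto\Phi_u(\lambda)$ wherever this function is at least $2$.

We use two facts proved independently in Appendix A. One is Theorem 2.5(2). The other, from Lemma A.1, is that $(0.6,1.4)$ is a $\lambda$-certificate for every $\lambda\le0.1$.

**Lemma 6.1.** *Let $\lambda\le\frac12$, $u>0$ and $\Phi_u(\lambda)\ge2$. If $(A,B)$ attains $\Phi_u(\lambda)$, then $J_\lambda(A,B)\le4\bar\lambda\log2$.*

*Proof.* Write $J=J_\lambda(A,B)$.

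**Case $0.1\le\lambda\le\frac12$.** We first show that
$$J\le2\lambda\log2+\log(1/\lambda).\tag{5}$$
If $A+B\ge2$, comparison with the certificate $(1,1)$ gives $J\le\log(1/\bar\lambda)+\log(1/\lambda)$, which implies (5).

Now suppose $A+B<2$. By Lemma 4.1(2),
$$\frac{A(2-A)}2>\frac{AB}{A+B}\ge2\lambda\bar\lambda.$$
Thus $(1-A)^2<(1-2\lambda)^2$, so $\lambda<\frac12$ and $A>2\lambda$.

Next take $a=\lambda/\bar\lambda$ and $b=1/a>1$. For this pair, (3) gives $\Delta_\lambda(a,b)=a+b-2=\phi(a)+\phi(b)$. So (1) reads
$$(A-1)\phi(a)+(B-1)\phi(b)\ge0.$$
Since $A-1<1-B$ and $0<\phi(a)<\phi(b)$, it follows that $B>1$. As $J_\lambda$ decreases in each argument, $J\le J_\lambda(2\lambda,1)$, which is (5).

Finally, $\log_2(1/\lambda)\le4-6\lambda$ on $[0.1,0.5]$, because the left side is convex and the inequality holds at both endpoints. Hence (5) gives $J\le4\bar\lambda\log2$.

**Case $\lambda<0.1$.** Take $Z_1,Z_2>1$ from Lemma 4.1(3), and put $Z=\lambda Z_1+\bar\lambda Z_2$. By (4),
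$$\Phi_u(\lambda)=A(1-u\phi(Z_1))+B(1-u\phi(Z_2))+uZ.$$
The vector $(1-u\phi(Z_1),\,1-u\phi(Z_2))$ is the gradient of the objective at its minimizer $(A,B)$ over a convex set. That set contains $(0.6,1.4)$, so
$$2\le\Phi_u(\lambda)\le2+u\big[Z-0.6\,\phi(Z_1)-1.4\,\phi(Z_2)\big].$$
Using $0.6\ge1.4\lambda/\bar\lambda$ and the convexity of $\phi$, we obtain
$$\bar\lambda\ge1.4\,\phi(Z)/Z.\tag{6}$$
The function $\phi(Z)/Z$ has derivative $(\log Z)/Z^2>0$, and $1.4\,\phi(13)/13>1$. Hence $Z<13$.

The function
$$\chi(Z)=\frac{Z\log Z}{Z-1}=\int_0^1\frac{dt}{t+(1-t)/Z}$$
is increasing and concave for $Z>1$. Therefore $J=\lambda\chi(Z_1)+\bar\lambda\chi(Z_2)\le\chi(Z)$.

If $Z\le9$, then $\chi(Z)<2.472<3.6\log2\le4\bar\lambda\log2$, as required.

On $[9,13]$, bound $\chi$ by its tangent line at $10$. This line takes values below $2.48$ at $9$ and below $2.81$ at $13$. The function $(5.6\log2)\,\phi(Z)/Z$ is concave on this interval, and its values at the endpoints exceed $2.50$ and $2.81$ respectively. So it dominates the tangent line, and (6) gives
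$$J\le\chi(Z)\le(5.6\log2)\,\phi(Z)/Z\le4\bar\lambda\log2.\qquad∎$$

**Proposition 6.2.** *The curve $v$ is a compatible profile.*

*Proof.* By Theorem 2.5, $v$ is a profile. If $s=0$ or $t=0$, then (2) follows from the definition of $v$ and the symmetry $\Phi_u(\lambda)=\Phi_u(\bar\lambda)$. So let $s,t>0$. By the same symmetry we may assume $\lambda\le\frac12$. Since $v\ge2$, we may also assume $\Phi_{s+t}(\lambda)>2$.

Being concave, $u\mapsto\Phi_u(\lambda)$ is continuous on $[s,s+t]$. Let $u$ be the first point of this interval with $\Phi_u(\lambda)\ge2$. Then
$$\Phi_u(\lambda)=\max\{\Phi_s(\lambda),2\}\le\lambda v(s)+2\bar\lambda.$$
Use a certificate that is optimal at $u$ to bound $\Phi_{s+t}$. Lemma 6.1 and Theorem 2.5(2) give
$$\Phi_{s+t}(\lambda)\le\Phi_u(\lambda)+4\bar\lambda t\log2\le\lambda v(s)+\bar\lambda(2+4t\log2)\le\lambda v(s)+\bar\lambda v(t).\qquad∎$$

*Proof of Theorem 2.3.* Combine Proposition 6.2, Lemma 4.2 and Proposition 4.5. ∎

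## A. Remaining Proofs of Section 2

Sections A.1–A.3 use only Lemmas 4.1 and 5.1 from the main text.

### A.1. An Explicit Family of Certificates

**Lemma A.1.** *Let $z\in[0,1)$, $\lambda=(1-z)/2$ and $0\le\gamma\le z/2$. Put $M=1+\frac23\gamma z-\frac19\gamma^2$. Then*
$$A=\frac1{(1+\gamma)M},\qquad B=\frac1{(1-\gamma)M}$$
*is a $\lambda$-certificate. In particular, $(0.6,1.4)$ is a $\lambda$-certificate for every $\lambda\le0.1$.*

*Proof.* Write $a=\tau(1-\xi)^2$ and $b=\tau(1+\xi)^2$, with $\tau>0$ and $|\xi|<1$. Then
$$\Delta_\lambda(a,b)=\frac{4\tau\xi^2}{1+(\xi-z)^2/(1-z^2)}\le\frac{4\tau\xi^2}{1+(\xi-z)^2}.$$

Let $U(\xi)=\big(\frac{1+\xi}{1-\xi}\big)^\gamma$ and $F(\xi)=(1-\xi^2)U(\xi)$, so that $a^{(1-\gamma)/2}b^{(1+\gamma)/2}=\tau F(\xi)$. The inequality $1+\log(\tau F)\le\tau F$ gives
$$(1-\gamma)\phi(a)+(1+\gamma)\phi(b)\ge2\tau\big(1+2\gamma\xi+\xi^2-F(\xi)\big).$$
Differentiating, we find $F(0)=1$, $F'(0)=2\gamma$, $F''(0)=4\gamma^2-2$, and
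$$F'''(\xi)=-\frac{8\gamma(1-\gamma^2)U(\xi)}{(1-\xi^2)^2}.$$
Taylor's formula with integral remainder now yields
$$A\phi(a)+B\phi(b)\ge\frac{4\tau\xi^2(1+2\gamma\xi T)}M,\qquad T=\int_0^1\frac{(1-t)^2\,U(t\xi)}{(1-t^2\xi^2)^2}\,dt.$$
It remains to show that $(1+2\gamma\xi T)(1+(\xi-z)^2)\ge M$.

If $\xi\ge0$, then $T\ge\frac13$. The product is at least $1+\frac23\gamma\xi+(\xi-z)^2$, whose minimum over all real $\xi$ is $M$.

If $\xi<0$, then $T\le\int_0^1(1+t)^{-2}dt=\frac12$. With $y=z|\xi|\le1$, the product is at least
$$(1-y/2)(1+z^2+2y)\ge1+z^2\ge M.$$

For the last claim, take $\gamma=0.4$ and $z\ge0.8$. Then $M>1.195$, so $A<0.6$ and $B<1.4$. ∎

**Lemma A.2.** *Take $\gamma=0.3z$ in Lemma A.1. Then $J_\lambda(A,B)\le2\log2+z^2$. Moreover, $d:=2-A-B$ satisfies $d\ge0.1507z^2$, and $d\ge0.1867z^2$ if $z\le\frac12$.*

*Proof.* Here $M=1+0.19z^2$, and
$$d=\frac{2z^2(0.1-0.0171z^2)}{1+0.1z^2-0.0171z^4}.$$
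This gives the bounds on $d$.

Let $f(y)=-\log(1-y)/y$, so that $J_\lambda(A,B)=\lambda f(\lambda/A)+\bar\lambda f(\bar\lambda/B)$. The power series of $f$ has positive coefficients, so $f''$ is increasing. Hence the ratio
$$\frac{f(y)-f(\frac12)-f'(\frac12)(y-\frac12)}{(y-\frac12)^2}$$
increases with $y$. At $y=\frac56$ it is less than $3.2$. Since $f(\frac12)=2\log2$ and $f'(\frac12)=4-4\log2$, writing $\zeta=2y-1$ gives
$$f(y)\le2\log2+(2-2\log2)\zeta+0.8\zeta^2\qquad(-1<\zeta\le\tfrac23).$$

The arguments $\lambda/A$ and $\bar\lambda/B$ correspond to
$$\zeta_-=-0.7Mz-q,\qquad\zeta_+=0.7Mz-q,\qquad\text{where }q=0.11z^2+0.057z^4.$$
Both are at most $M(1+0.7z-0.3z^2)-1\le0.666$. Using $\bar\lambda-\lambda=z$, we get
$$\lambda\zeta_-+\bar\lambda\zeta_+=0.59z^2+0.076z^4\le0.666z^2,$$
$$\lambda\zeta_-^2+\bar\lambda\zeta_+^2=0.49M^2z^2-q(1.4Mz^2-q)\le0.694z^2.$$
The bound on $J_\lambda$ follows because $0.614\cdot0.666+0.8\cdot0.694<1$. ∎

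### A.2. The Threshold

**Lemma A.3.** *For $s>0$ and $C\ge2$, we have $\sup_\lambda(\Phi_s(\lambda)-C)/\lambda<\infty$ if and only if $\beta(s)<C$.*

*Proof.* Implicit differentiation of $\beta-s-s\log(\beta/s)=1$ gives $\beta'(s)=b_s\log b_s/(b_s-1)>1$.

*Suppose $\beta(s)<C$.* Put $B=b_s/(b_s-1)>1$ and fix $0<A<C-\beta(s)$. We claim that $(A,B)$ is a $\lambda$-certificate for all sufficiently small $\lambda$.

If $\lambda\le A/2$, then $\Delta_\lambda(a,b)\le Aa/2+b$ by (3). The function $A\phi(a)+B\phi(b)-Aa/2-b$ tends to infinity as $(a,b)$ leaves compact subsets of $(0,\infty)^2$. So (1) holds outside a square $[\epsilon,1/\epsilon]^2$ that does not depend on $\lambda$. On that square,
$$\Delta_\lambda(a,b)\le\lambda(b-a)^2/\epsilon,$$
while $A\phi(a)+B\phi(b)$ is at least a positive constant times $(a-1)^2+(b-1)^2$. This proves the claim.

Consequently,
$$\limsup_{\lambda\to0}\Phi_s(\lambda)\le A+B+sB\log b_s=A+\beta(s)<C.$$
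Together with $\Phi_s\le4+2s$, this shows that the supremum is finite.

*Suppose $\beta(s)\ge C$.* For $w>0$, put $\lambda=e^{-1/(2w)}$. Consider the configuration with the single triple $(w,\lambda^2,b_{s+w})$ and with $(a',b')=(1,b_{s+w})$. Both of its costs are at most $1$. By (3), $\Delta_\lambda(a,b)\ge\bar\lambda b-a/\lambda$, so Lemma 5.1 gives
$$\Phi_s(\lambda)\ge\bar\lambda\beta(s+w)-w\lambda.$$
Since $\beta(s+w)\ge C+w$,
$$\frac{\Phi_s(\lambda)-C}\lambda\ge we^{1/(2w)}-\beta(s+w)-w.$$
The right side tends to infinity as $w\to0$. ∎

### A.3. Proof of Theorem 2.5

Monotonicity and $v(0)\le2$ follow from Lemma 4.1(4). Item 2 below gives $v(0)\ge2$.

*Item 1.* The function $\beta$ is strictly increasing and $\beta(s_*)=2$. Apply Lemma A.3 with $C=2$.

*Item 2.* By item 1, we may assume $s<s_*$. The function $h(A)=A+sA\log\frac A{A-1/2}$ is convex, and $h'(1)=1-s\phi(2)>0$. Every $\frac12$-certificate has $1/A+1/B\le2$, and hence $A+B\ge2$. Therefore
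$$h(A)+h(B)\ge2h(1)+h'(1)(A+B-2)\ge2+2s\log2.$$
So $\Phi_s(\frac12)\ge2+2s\log2$, which gives item 2.

*Item 3.* By symmetry, it suffices to prove $\Phi_s(\lambda)-2\le\frac{25}8s\lambda$ for $\lambda=(1-z)/2\le\frac12$. Since $23.98s\le1$, Lemma A.2 gives
$$\Phi_s(\lambda)-2\le-d+s(2\log2+z^2)\le s\,(2\log2+z^2-23.98\,d).\tag{7}$$
We need the last bracket to be at most $\frac{25}{16}(1-z)$. As $\frac{25}{16}-2\log2>0.1762$, it is enough to check that
$$cz^2-1.5625z+0.1762\ge0,$$
with $c=3.47$ for $z\le\frac12$ and $c=2.6$ for $z\ge\frac12$. The first quadratic has negative discriminant. The second is positive at $z=\frac12$ and increasing beyond it.

*Item 4.* For $s\le0.05$, the first inequality in (7) and symmetry give
$$\Phi_s(\lambda)-2\le2s\log2-0.1(1-2\lambda)^2$$
for all $\lambda$. The right side is positive only if $|1-2\lambda|\le4\sqrt s$. Hence $v(s)\le2+4s\log2/(1-4\sqrt s)$, which together with item 2 proves item 4. ∎

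### A.4. Proofs of the Corollaries

*Proof of Corollary 2.6.* Put $s=\eta n/L\le\frac1{24}$ and $k=\lceil\eta n\rceil$. For small $\delta$ we have $k/L\le s+1/L\le0.0417$. By Theorems 2.3 and 2.5(3), with probability at least $1-\delta$ the error is at most
$$\sigma\sqrt{L/n}\,\Big(\sqrt{2+25s/8}+o(1)\Big),$$
where the $o(1)$ is uniform in $D$ and $\eta$. Squaring shows that $\sqrt{2+25s/8}\le\sqrt2+0.222\sqrt s$ for $s\le\frac1{24}$. Since $sL/n=\eta$ and $L=(1+o(1))\log\frac1\delta$, the first claim follows.

Conversely, suppose an estimator satisfies Fact 1.1 with a coefficient $c\ge0$ in place of $222$. Letting $\eta\to0$ shows that it is sharp. For each $s<\frac1{24}$ it also has $\limsup\operatorname{risk}(s)\le(\sqrt2+c\sqrt s)^2$. Apply Theorems 2.4 and 2.5(2), and let $s\uparrow\frac1{24}$, to obtain
$$c\ge\sqrt{24}\left(\sqrt{2+\tfrac16\log2}-\sqrt2\right)>0.197.\qquad∎$$

*Proof of Corollary 2.9.* If such an estimator exists, Proposition 5.2 gives a finite $C'$ with $\Phi_s(\lambda)\le\lambda C'+\bar\lambda C$ for all $\lambda$. Lemma A.3 then gives $\beta(s)<C$.

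Conversely, if $\beta(s)<C$, Lemma A.3 provides such a $C'$, and we may increase it so that $C'\ge\max\{C,\,4+4s\}$. Let $V$ equal $C$ at $0$, $C'$ on $(0,s]$, and $\infty$ elsewhere. Condition (2) holds when both levels are zero, because $\Phi_0\le2$. It holds when exactly one level is zero, by the choice of $C'$ together with the monotonicity and symmetry of $\Phi$. It holds when both levels lie in $(0,s]$, because $\Phi_{2s}\le4+4s$. So $V$ is compatible, and Theorem 2.8 applies. ∎
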